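# A short proof of the local convergence of inexact constrained Levenberg–Marquardt methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling and Fischer showed that an inexact Levenberg–Marquardt method for a smooth system $H(x)=0$ with convex constraints converges locally with the Q-order $\min\{\beta+1,2\}$. Their theorem assumes a local error bound on the feasible set, the regularization parameter $\|H\|^\beta$ with $\beta\in(0,2]$, and perturbations of size $O(\|H\|^{\beta+1})$. We give a short, self-contained proof of this theorem. Both the step length and the new residual are estimated from a single comparison of two values of the subproblem's objective. No optimality conditions are needed. Consequently, the result also holds for closed nonconvex feasible sets, provided that the iterates are global minimizers of the perturbed subproblems.

**Keywords** Constrained equation · Levenberg–Marquardt method · Error bound · Inexactness · Q-order of convergence

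## 1 Introduction

Consider a smooth mapping $H:\mathbb R^n\to\mathbb R^m$, a closed set $\Omega\subseteq\mathbb R^n$, and the problem

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

whose solutions need not be isolated. At an iterate $s\in\Omega$, the inexact constrained Levenberg–Marquardt method uses the linearization

$$H_s(x):=H(s)+\nabla H(s)^\top(x-s)$$

and solves the subproblem

$$\psi(x,s):=\frac12\|H_s(x)\|^2+\frac12\alpha(s)\|x-s\|^2+\pi(s)^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega. \tag{2}$$

Here $\alpha(s)>0$ is the regularization parameter and the vector $\pi(s)$ models the inexactness.

For $\alpha(s)\sim\|H(s)\|^2$, local quadratic convergence under an error bound was proved by Yamashita and Fukushima [9] without constraints and by Kanzow, Yamashita and Fukushima [4] for convex $\Omega$. Behling and Fischer [1, Theorem 1] treated $\alpha(s)=\|H(s)\|^\beta$ for all $\beta\in(0,2]$. For convex $\Omega$ and $\|\pi(s)\|=O(\|H(s)\|^{\beta+1})$, they obtained under the error bound the Q-order

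$$\tau:=\min\{\beta+1,2\}.$$

For later developments we refer to the survey [3].

The difficulty of this theorem lies in the range $\beta<2$. The elementary argument of [4,9] compares the value of $\psi(\cdot,s)$ at the new iterate with its value at the solution nearest to $s$. In its usual form, it bounds the new residual only by a multiple of $\|H(s)\|^{1+\beta/2}$; see also [8, Proposition 1]. The proofs of the better order that we are aware of therefore add a second argument, based on the optimality conditions of the subproblem. In [1], the new iterate is shown to solve a perturbed generalized equation, the perturbation is estimated, and an upper Lipschitz property of the solution map is proved and applied. Marumo, Okuno and Takeda [5,6] deal with parameters that correspond to $\beta=1$. Their argument in [6, Appendix D.2] is more direct. In addition to a step length bound, it uses convexity and approximate stationarity, tested at the solution nearest to the new iterate.

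We show that the second argument can be omitted if the comparison is made at the right point. Completing the square removes $\pi(s)$ and moves the center of the regularization term from $s$ to a point $z$. We compare the new iterate $x$ with the solution $y$ nearest to $z$, and we keep the regularization terms on both sides. By the triangle inequality, $\|y-z\|$ exceeds $\|x-z\|$ by at most the distance of $x$ to the solution set. Thus, the two terms cancel up to an error that is controlled by the *new* residual, and this yields the order $\tau$.

Several ingredients are taken from earlier work. The step length is bounded as in [4,9]. The new error appears on both sides of an inequality also in [1, Lemma 1] and in [6]. Measuring steps by the residual follows [2], and reading an error as a shift of the center is familiar from the proximal point method [7]. The final summation of steps is standard. Our contribution is the cancellation just described, which lets one inequality do the work of both arguments.

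Section 2 states the assumptions on problem (1). Section 3 defines the method and analyzes one step. The convergence theorem follows in Sect. 4. No result from the literature is used in the proofs.

We write $\|\cdot\|$ for the Euclidean norm and $\mathscr B(x,\rho)$ for the closed ball with center $x$ and radius $\rho$.

## 2 Assumptions and basic estimates

We suppose that the solution set

$$X^*:=\{x\in\Omega\mid H(x)=0\}$$

is nonempty and fix some $x^*\in X^*$. Assumptions 1 and 2, as well as Assumption 3 in the next section, are those of [1].

**Assumption 1** The mapping $H$ is differentiable and its derivative is locally Lipschitz continuous.

**Assumption 2** For some $w>0$ and $\delta\in(0,1]$,

$$w\operatorname{dist}[x,X^*]\le\|H(x)\|\qquad\text{for all }x\in\mathscr B(x^*,\delta)\cap\Omega.$$

The set $X^*$ is closed, so every point of $\mathbb R^n$ has a nearest point in $X^*$. By Assumption 1, $\nabla H$ is bounded and Lipschitz continuous on $\mathscr B(x^*,\delta)$. Hence, there is $L>0$ such that

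$$\|H(x)-H(s)\|\le L\|x-s\| \tag{3}$$

and

$$\|H(x)-H_s(x)\|\le L\|x-s\|^2 \tag{4}$$

for all $x,s\in\mathscr B(x^*,\delta)$.

## 3 Subproblems and method

Fix $\beta\in(0,2]$. For $s\in\Omega$, let

$$\alpha(s):=\|H(s)\|^\beta\quad\text{if }s\notin X^*,\qquad \alpha(s):=1\quad\text{if }s\in X^*. \tag{5}$$

**Assumption 3** For some $c_\pi>0$,

$$\|\pi(s)\|\le c_\pi\|H(s)\|^{\beta+1}\qquad\text{for all }s\in\mathscr B(x^*,\delta).$$

Since $\psi(\cdot,s)$ is continuous and coercive, subproblem (2) has a global minimizer. Starting from $x^0\in\Omega$, the method chooses

$$x^{k+1}\in\operatorname*{argmin}_{x\in\Omega}\psi(x,x^k),\qquad k=0,1,2,\dots \tag{6}$$

If $\Omega$ is convex, the minimizer is unique and (6) is exactly the method of [1].

**Lemma 1** *Suppose that Assumptions 1–3 hold. Then there are $\kappa,C>0$ and $\rho\in(0,\delta]$ such that, for every $s\in\mathscr B(x^*,\rho)\cap\Omega$, every global minimizer $x$ of (2) satisfies*

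$$\|x-s\|\le\kappa\|H(s)\|\qquad\text{and}\qquad\|H(x)\|\le C\|H(s)\|^\tau .$$

*Proof* Set

$$a:=c_\pi+\frac1w,\qquad b:=4La^2,\qquad \kappa:=2a+b,\qquad \rho:=\min\Big\{\frac1L,\frac{\delta}{1+\kappa L}\Big\},$$

and write $r:=\|H(s)\|$. By (3) we have $r\le L\rho$. Therefore, $r\le1$ and $\mathscr B(s,\kappa r)\subseteq\mathscr B(x^*,\delta)$. If $r=0$, then $\pi(s)=0$, so that $x=s$ and both assertions hold. Let $r>0$.

*The comparison.* Put $z:=s-r^{-\beta}\pi(s)$. Up to an additive constant, $2\psi(\cdot,s)$ equals $\|H_s(\cdot)\|^2+r^\beta\|\cdot-z\|^2$. Let $y$ be a point of $X^*$ nearest to $z$. Since $y\in\Omega$ and $x$ solves (2),

$$\|H_s(x)\|^2+r^\beta\|x-z\|^2\le\|H_s(y)\|^2+r^\beta\|y-z\|^2. \tag{7}$$

Assumptions 3 and 2 give

$$\|z-s\|\le c_\pi r\le ar,\qquad \|y-z\|\le\|z-s\|+\operatorname{dist}[s,X^*]\le ar .$$

Thus $\|y-s\|\le2ar\le\kappa r$, and (4) together with $H(y)=0$ yields $\|H_s(y)\|\le br^2$.

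*The step length.* Drop the first term of (7) and divide by $r^\beta$. Because $r^\beta\ge r^2$, we obtain $\|x-z\|^2\le(b^2+a^2)r^2$. Hence,

$$\|x-z\|\le(a+b)r\qquad\text{and}\qquad\|x-s\|\le\kappa r .$$

This is the first assertion. It also shows that $x\in\mathscr B(x^*,\delta)\cap\Omega$.

*The new residual.* The choice of $y$ and Assumption 2, now applied at $x$, imply

$$\|y-z\|-\|x-z\|=\operatorname{dist}[z,X^*]-\|x-z\|\le\operatorname{dist}[x,X^*]\le w^{-1}\|H(x)\|.$$

Multiplying by $\|y-z\|+\|x-z\|$, which is at most $\kappa r$, we get

$$\|y-z\|^2-\|x-z\|^2\le\kappa w^{-1}r\|H(x)\|.$$

With this, (7) gives

$$\|H_s(x)\|^2\le b^2r^4+\kappa w^{-1}r^{\beta+1}\|H(x)\|.$$

By (4) we have $\|H(x)\|^2\le2\|H_s(x)\|^2+2L^2\kappa^4r^4$. Since $b\le L\kappa^2$, it follows that

$$\|H(x)\|^2\le(2L\kappa^2r^2)^2+2\kappa w^{-1}r^{\beta+1}\|H(x)\|.$$

For nonnegative numbers, $t^2\le A^2+Bt$ implies $t\le A+B$, because otherwise $t(t-B)>A^2$. Therefore,

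$$\|H(x)\|\le2L\kappa^2r^2+2\kappa w^{-1}r^{\beta+1}. \tag{8}$$

As $r\le1$, the second assertion holds with $C:=2L\kappa^2+2\kappa w^{-1}$. □

## 4 Local convergence

**Theorem 1** *Let $\Omega$ be closed, let $\beta\in(0,2]$, and suppose that Assumptions 1–3 hold. Then there are $\varepsilon,c>0$ such that every sequence $\{x^k\}$ generated by (5) and (6) from $x^0\in\mathscr B(x^*,\varepsilon)\cap\Omega$ converges to some $\hat x\in X^*$ with the Q-order $\tau=\min\{\beta+1,2\}$. More precisely,*

$$\|x^{k+1}-\hat x\|\le c\,\|x^k-\hat x\|^\tau\qquad\text{for }k=0,1,2,\dots$$

*Proof* Take $\kappa$, $C$ and $\rho$ from Lemma 1. Since $\tau>1$, we may reduce $\rho$ so that $C(L\rho)^{\tau-1}\le\frac12$. Set $\varepsilon:=\rho/(1+2\kappa L)$ and $r_k:=\|H(x^k)\|$.

Whenever $x^k\in\mathscr B(x^*,\rho)$, we have $r_k\le L\rho$ by (3), and Lemma 1 gives

$$r_{k+1}\le Cr_k^\tau\le\tfrac12r_k\qquad\text{and}\qquad\|x^{k+1}-x^k\|\le\kappa r_k\le2\kappa(r_k-r_{k+1}). \tag{9}$$

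The quantity $\|x^k-x^*\|+2\kappa r_k$ is at most $\rho$ for $k=0$. As long as it is at most $\rho$, (9) applies and shows that it does not increase in the next step. By induction, all iterates lie in $\mathscr B(x^*,\rho)$ and (9) holds for all $k$.

Thus $r_k\to0$, and summation yields $\|x^j-x^k\|\le2\kappa r_k$ for $j\ge k$. Consequently, $\{x^k\}$ converges to some $\hat x\in X^*\cap\mathscr B(x^*,\rho)$, and $\|x^k-\hat x\|\le2\kappa r_k$ for all $k$. Using (9), then (3) with $H(\hat x)=0$, we conclude that

$$\|x^{k+1}-\hat x\|\le2\kappa r_{k+1}\le2\kappa Cr_k^\tau\le2\kappa CL^\tau\|x^k-\hat x\|^\tau. \qquad\square$$

## 5 Final remarks

For convex $\Omega$, Theorem 1 is Theorem 1 of [1], with the same assumptions, the same range of $\beta$, and the same order. The sharpness of Assumption 3 is discussed in [1, Sect. 5] and is not reconsidered here.

The minimality of the new iterate entered the proof only through (7), which is why convexity was not needed. For nonconvex $\Omega$, however, a global minimizer of (2) may be expensive to compute, and we make no claim about iterates that are merely stationary points of (2).

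The proof also covers the more flexible rule $\alpha_0\|H(s)\|^\beta\le\alpha(s)\le\alpha_1\|H(s)\|^\beta$ for $s\notin X^*$, with constants $0<\alpha_0\le\alpha_1$, which is mentioned in [1]. In the proof of Lemma 1, one takes

$$z:=s-\alpha(s)^{-1}\pi(s),\qquad a:=\frac{c_\pi}{\alpha_0}+\frac1w,\qquad \kappa:=2a+\frac{b}{\sqrt{\alpha_0}},$$

and replaces $r^\beta$ by $\alpha(s)$ in (7). Then $\|x-z\|\le(a+b/\sqrt{\alpha_0})r$, and the last term of (8) is multiplied by $\alpha_1$. The proof of Theorem 1 is unchanged.
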